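# A Cube-Root Law for Stability in LQR with Domain Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain randomization (DR) trains one controller on $M$ sampled systems and deploys it on systems it has not seen. For the linear quadratic regulator (LQR), we ask how often the deployed loop is unstable. Suppose the systems lie within distance $\varepsilon\le1$ of each other and some gain has expected cost at most $\bar J$. If $\varepsilon\bar J\le 1/40$, one sample suffices for stability. If $\varepsilon\bar J\ge45$, every method that learns a linear controller from the samples has worst-case instability probability at least of order $\min\{1,\varepsilon\bar J/M^{1/3}\}$. The worst case is over all dimensions, and the hard instances grow with $M$. Minimizing the sample average cost attains this rate up to a universal constant whenever $M\ge\bar J^2$ or $\varepsilon\ge\bar J^{-1/3}$. We extend both bounds to higher moments of the cost, and give examples in which entropic risk is polynomially safer than the sample average.

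## I. Introduction

Domain randomization replaces a single simulator by a distribution of simulators and minimizes the average control cost [2]. Part of its appeal is that the resulting controller should stabilize most of the distribution without a worst-case design. Training, however, sees only finitely many systems.

Fujinami, Lee, Matni and Pappas [1] analyze this procedure for LQR. They state an excess cost bound of order $M^{-1/2}$ with no explicit dependence on dimension. It assumes that the distance between systems is of order at most $J^{-11/2}$, where $J$ is the optimal cost of an individual system, and they ask how far this requirement is fundamental. We answer the statistical part of that question. Once the distance exceeds a constant multiple of $1/J$, no finite excess cost bound of this kind is possible. The probability of instability can still be controlled, and we find its optimal rate.

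### A. Related Work

*Domain Randomization.* The analysis of [1] has been extended to stochastic gradients [3] and to policies with memory [4], in both cases under small heterogeneity. Toso et al. [5] bound the generalization error of multitask LQG control in terms of a bisimulation measure of heterogeneity. We allow the learned controller to destabilize unseen systems and quantify how often it must. Our lower bound covers resampling and linear policies with memory.

*Randomized Robust Control.* VC theory [6], [7] and scenario optimization [8] bound failure probabilities by roughly the number of decision variables divided by $M$, up to logarithms. Such bounds are better than ours when the dimensions are fixed and $M\to\infty$. They do not improve when the cost or the heterogeneity is small. Our bound does, and it is independent of the number of inputs. The lower bounds of [9], [10] concern noisy trajectories of one unknown system, whereas here each sampled system is revealed exactly.

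*Statistical Learning Methods.* PAC-Bayes bounds have been developed for distributions over controllers [11], [12], including in system level coordinates [13]. We certify infinite-horizon stability of a deterministic gain. Our upper bound follows the Gaussian perturbation method for margin classifiers [14], applied to closed-loop responses as in system level synthesis [15]. Two steps adapt random matrix arguments from [16] and [17]. The lower bound uses the hidden label method of [18] and the classical parity obstruction to simultaneous stabilization [19].

### B. Contributions

For heterogeneity $\varepsilon\le1$ and a bound $\bar J$ on the optimal expected cost, we prove the following.

- **Lower Bound:** If $\varepsilon\bar J\ge45$, every learner has expected instability probability at least $c\min\{1,\varepsilon\bar J M^{-1/3}\}$ on some instance whose dimension depends on $M$. The exponent $1/3$ also occurs with one input and a known input matrix.
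- **Matching Guarantee:** We bound the instability probability of all gains at once in terms of their sampled costs. This matches the lower bound up to a constant if $M\ge\bar J^2$ or $\varepsilon\ge\bar J^{-1/3}$.
- **Risk Metrics:** If $\bar J$ instead bounds the $L^q$ norm of the cost, the rate becomes $((\varepsilon\bar J)^3/M)^{q/(q+2)}$ in a corresponding range. For each large $M$, we also give a distribution on which the sample average minimizer fails at rate $\Omega(M^{-2/3})$ and the entropic risk minimizer at rate $O(M^{-1}\log^3M)$.

## II. Problem Formulation

We use the setting of [1] and identify a system with the matrix $\theta=[A\ \ B]$. Its dynamics are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\overset{i.i.d.}{\sim}\mathcal N(0,I),$$
with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. The cost matrices are $Q\succeq I$ and $R=I$. Under $u_t=Kx_t$, the long-run average cost is
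$$J(K,\theta)=\sum_{k\ge0}\|HF_\theta^k\|_F^2,\qquad F_\theta\triangleq A+BK,\quad H\triangleq\begin{bmatrix}Q^{1/2}\\K\end{bmatrix}.$$
It is at least $d_x$, and it is finite exactly when $\rho(F_\theta)<1$.

**Assumption 1** (Heterogeneity). The random system $\Theta$ takes values in a set $\mathcal S$ of diameter at most $\varepsilon\in(0,1]$ in operator norm.

This assumption does not tie $\varepsilon$ to the cost. Given independent copies $\theta_1,\dots,\theta_M$ of $\Theta$, define
$$J_q(K)\triangleq\big(\mathbb E\,J(K,\Theta)^q\big)^{1/q},\qquad \hat J_q(K)\triangleq\Big(\frac1M\sum_{i=1}^MJ(K,\theta_i)^q\Big)^{1/q}.$$
For $q=1$ these are the objectives $J_{DR}$ and $J_{SA}$ of [1]. For $q=\infty$ they are worst-case costs. We study the *instability probability*
$$U(K)\triangleq\mathbb P\big(\rho(F_\Theta)\ge1\big).$$
Note that $U(K)>0$ forces $J_{DR}(K)=\infty$.

A *learner* is any map, possibly randomized, from $Q$ and the samples to a controller $\hat K$. It may know $\varepsilon$, $q$ and $\bar J$, and its computation is unrestricted. For $\bar J\ge 1$, the minimax risk is
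$$\mathcal R_q(M,\varepsilon,\bar J)\triangleq\inf_{\text{learners}}\ \sup\ \mathbb E\,U(\hat K).$$
The supremum is over all dimensions, all $Q\succeq I$, and all distributions that satisfy Assumption 1 and admit a gain with $J_q(K)\le\bar J$.

We write $\kappa\triangleq\varepsilon\bar J$. The symbols $c,C$ denote positive universal constants that may change between lines, and $C_q$ may depend on $q$.

We first bound $\mathcal R_q$ from below, then prove a stability guarantee for arbitrary gains, and finally compare the two.

## III. Lower Bound

The construction hides many signs in systems that are rarely sampled. A controller must know a sign to stabilize the corresponding system. Call two systems *opposed* if their matrices $[I-A\ \ B]$ differ by negating one row.

**Lemma 1** (Opposed Systems). No finite-dimensional linear time-invariant (LTI) controller stabilizes two opposed systems.

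*Proof.* For a controller with realization $(A_c,B_c,C_c,D_c)$, the closed-loop matrix $F$ satisfies
$$I-F=\begin{bmatrix}I-A-BD_c&-BC_c\\-B_c&I-A_c\end{bmatrix}.$$
Passing to the opposed system negates one row, and hence the determinant. But every real stable $F$ has $\det(I-F)>0$. ∎

Fix a base system $\theta^\circ$, opposed pairs $\theta_a^\pm$ for $a=1,\dots,r$, and $p\in(0,1]$. For $\xi\in\{\pm1\}^r$, let $\mu_\xi$ put mass $1-p$ on $\theta^\circ$ and mass $p/r$ on each $\theta_a^{\xi_a}$.

**Lemma 2** (Hidden Signs). Suppose $p/r\le1/(2M)$. For every learner that returns an LTI controller, there is a $\xi$ such that under $\mu_\xi$,
$$\mathbb E\,U(\hat K)\ge p/4,\qquad\mathbb P\big(U(\hat K)\ge p/8\big)\ge1/7.$$

*Proof.* Draw $\xi$ uniformly. Let $W\in[0,1]$ be the fraction of indices $a$ for which $\hat K$ fails to stabilize $\theta_a^{\xi_a}$, so that $U(\hat K)\ge pW$. A given index $a$ is unsampled with probability $(1-p/r)^M\ge1/2$. Conditionally on this event, $\xi_a$ is uniform and independent of $\hat K$. By Lemma 1, $\hat K$ then fails with probability at least $1/2$.

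Thus $\mathbb EW\ge1/4$, and the same holds for some fixed $\xi$. The probability bound follows from $\mathbb EW\le\frac18+\frac78\mathbb P(W\ge\frac18)$. ∎

It remains to store many signs in a gain of small cost. Let $d_x=n$, $d_u=m\ge n^2$, $Q=I$ and $\eta=\varepsilon/3$. Define
$$\theta^\circ=\big[(1-\eta)I\ \ \ 0\big],\qquad\theta_{ij}^\pm=\big[(1-\eta)I+\eta e_ie_i^\top\ \ \ \pm\eta e_ie_j^\top\big],\tag{1}$$
for $i\le n$ and $j\le m$. In $\theta_{ij}^\pm$, state $i$ is an integrator driven by input $j$ with an unknown polarity. These are $nm$ opposed pairs. Each system is within $\sqrt2\eta<\varepsilon/2$ of $\theta^\circ$, so Assumption 1 holds.

**Lemma 3** (Cost of Storing the Signs). Let $K_\xi$ have $(j,i)$ entry $-\xi_{ij}/\sqrt m$. Then
$$J(K_\xi,\theta^\circ)\le6n/\varepsilon,\qquad J(K_\xi,\theta_{ij}^{\xi_{ij}})\le27\sqrt m/\varepsilon.$$

*Proof.* The columns of $K_\xi$ are unit vectors. The first cost is therefore $2n/(1-(1-\eta)^2)\le2n/\eta$.

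On $\theta_{ij}^{\xi_{ij}}$, the coordinates $x^l$ with $l\ne i$ are independent autoregressions with pole $1-\eta$. Each has variance at most $1/\eta$ and spectral density at most $1/\eta^2$. The remaining coordinate obeys
$$x^i_{t+1}=\Big(1-\frac\eta{\sqrt m}\Big)x^i_t-\frac\eta{\sqrt m}\sum_{l\ne i}\xi_{ij}\xi_{lj}x_t^l+w_t^i.$$
Its driving term has spectral density at most $1+(n-1)/m\le2$, so its variance is at most $2\sqrt m/\eta$. Separating coordinate $i$ and using independence of the others gives $\mathbb E\|K_\xi x\|^2\le2\mathbb E\|x\|^2$. The cost is thus at most $3(n+2\sqrt m)/\eta\le9\sqrt m/\eta$. ∎

Balancing the number of signs against their cost gives the lower bound. For $q=\infty$, read $q/(q+2)$ as $1$.

**Theorem 1** (Instability Lower Bound). Let $q\in[1,\infty]$, $\varepsilon\in(0,1]$, $\kappa=\varepsilon\bar J\ge45$ and $M\ge1$. Consider any learner that returns an LTI controller of any finite order. There is a distribution satisfying Assumption 1, with $J_q(K)\le\bar J$ for some static gain $K$, on which
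$$U(\hat K)\ge c\,\min\Big\{1,\frac{\kappa^3}M\Big\}^{q/(q+2)}$$
both in expectation and with probability at least $1/7$.

*Proof.* Use (1) with
$$n=\lfloor\kappa/45\rfloor,\qquad p=\min\{1,n^3/(2M)\}^{q/(q+2)},\qquad m=\lceil n^2p^{-2/q}\rceil.$$
Then $p^{1/q}\sqrt m\le\sqrt2\,n$. Lemma 3 and Minkowski's inequality give, for every $\xi$,
$$J_q(K_\xi)\le(6+27\sqrt2)\,n/\varepsilon<45n/\varepsilon\le\bar J.$$
Also $p/(nm)\le p^{1+2/q}/n^3\le1/(2M)$. Apply Lemma 2 and $n\ge\kappa/90$. ∎

In particular, the excess cost is infinite with probability at least $1/7$, however large $M$ is. When $n=1$, every system in (1) has $\|B\|\le1$ and individual optimal cost $J\le6/\varepsilon$, as the feedback $u^j=\mp x$ shows. Letting $\varepsilon\to0$, we see that no learner satisfies [1, Thm. V.1] if the exponent $11/2$ in its hypothesis is replaced by a number below $1$.

The atoms are inessential. One can spread $\theta^\circ$ and each $\theta_{ij}^+$ over a small ball, and spread $\theta_{ij}^-$ over the opposed ball. The strict cost and diameter bounds persist, and so does the proof of Lemma 2.

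For $q=1$ and large $M$, the construction has order $M^{2/3}$ inputs. The next result, proved in the appendix, obtains the same exponent using states instead.

**Proposition 1** (Single Input). Let $M\ge1$ and $0<\varepsilon\le M^{-2/3}$. For every learner as in Theorem 1, there is a distribution satisfying Assumption 1 with $d_u=1$, $d_x\le5M^{2/3}$ and nonrandom $B$, such that
$$\inf_KJ_{DR}(K)\le C/\varepsilon,\qquad \mathbb E\,U(\hat K)\ge M^{-1/3}/7.$$

## IV. Stability on Unseen Systems

We now show that a gain of small cost cannot store much more information relevant to stability than $K_\xi$ does. We add Gaussian noise to its impulse response on one reference system. The noisy response carries little information, yet it still distinguishes low-cost systems from unstable ones.

Fix a reference $\theta_0\in\mathcal S$. For a sequence $Y=(Y_k)_{k\ge0}$ of complex $(d_x+d_u)\times d_x$ matrices and $\theta\in\mathcal S$, put
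$$\Psi_Y(z)\triangleq\sum_{k\ge0}\frac{z^kY_k}{(1+\varepsilon)^{k+1}},\qquad D_\theta(z)\triangleq\varepsilon\,[Q^{-1/2}\ \ 0]+z\,(\theta-\theta_0)\operatorname{diag}(Q^{-1/2},I).$$
On $|z|\le1$ we have $\|D_\theta\|\le2\varepsilon$ and $\|D_\theta'\|\le\varepsilon$.

Suppose $K$ stabilizes $\theta_0$, and let $X_k=HF_{\theta_0}^k$. Then $\Psi_X=H((1+\varepsilon)I-zF_{\theta_0})^{-1}$ and $D_\theta H=\varepsilon I+z(F_\theta-F_{\theta_0})$. Consequently,
$$N(z)\triangleq I-D_\theta(z)\Psi_X(z)=(I-zF_\theta)\big((1+\varepsilon)I-zF_{\theta_0}\big)^{-1}.\tag{2}$$
Thus $K$ stabilizes $\theta$ exactly when $N$ is invertible on the closed unit disk. This suggests a test that depends on the gain only through $Y$.

**Definition 1** (Flagging). Fix $s>0$. The sequence $Y$ *flags* $\theta$ if $\sigma_{\min}(I-D_\theta(z)\Psi_Y(z))\le s$ for some $|z|\le1$.

Let $G=(G_k)$ have independent circular complex Gaussian entries of variance one. Set $\sigma^2=s^2/(2\varepsilon)$ and $Y=X+\sigma G$. Almost surely, $\Psi_G$ is analytic on $|z|<1+\varepsilon$. At each $|z|\le1$, its entries are i.i.d. circular Gaussians with variance at most $\nu\triangleq1/(2\varepsilon+\varepsilon^2)$, with equality on the unit circle. The test examines
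$$\tilde N\triangleq N-\Gamma,\qquad\Gamma\triangleq\sigma D_\theta\Psi_G,\qquad\text{where }\ \sigma\sqrt\nu\le\frac s{2\varepsilon}.\tag{3}$$

We first check that the noise cannot hide an instability.

**Lemma 4** (Detection). If $J(K,\theta)>4J(K,\theta_0)/s^2$, and in particular if $K$ does not stabilize $\theta$, then $Y$ flags $\theta$ with probability at least $1/5$.

*Proof.* Suppose $\sigma_{\min}(N)>s/2$ on the closed disk. By (2), $F_\theta$ is then stable and $H(I-zF_\theta)^{-1}=\Psi_XN^{-1}$. Parseval's identity gives $J(K,\theta)\le4J(K,\theta_0)/s^2$, a contradiction. So there are $|z_0|\le1$ and a unit vector $v$ with $\|N(z_0)v\|\le s/2$.

We isolate this direction, as in [16]. Let the columns of $V$ be an orthonormal basis of $v^\perp$. Choose a unit vector $h$, as a function of $\Psi_G(z_0)V$, such that $h^*\tilde N(z_0)V=0$. Then
$$\sigma_{\min}(\tilde N(z_0))\le\|h^*\tilde N(z_0)\|=|h^*\tilde N(z_0)v|\le s/2+|h^*\Gamma(z_0)v|.$$
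The vector $\Psi_G(z_0)v$ is independent of $h$. Given $h$, the variable $h^*\Gamma(z_0)v$ is therefore circular Gaussian, with variance at most $s^2$ by (3). Its modulus is at most $s/2$ with probability at least $1-e^{-1/4}>1/5$. ∎

Conversely, systems of small cost are rarely flagged. The proof is in the appendix.

**Lemma 5** (False Flags). There are universal constants $c_0,C>0$ such that for every $\theta\in\mathcal S$,
$$\mathbb P(Y\text{ flags }\theta)\le\frac C\varepsilon\exp\Big(-\frac{c_0}{s^2d_x}\Big)+C\exp\Big(-\frac{c_0}{s^2\varepsilon^2J(K,\theta)^2}\Big).$$

A PAC-Bayes argument now turns the two lemmas into a uniform guarantee. Write $J_{\min}(K)\triangleq\min_iJ(K,\theta_i)$.

**Theorem 2** (Stability from Sampled Costs). Suppose Assumption 1 holds. Fix $M\ge2$, $T>0$ and $\delta\in(0,1)$, and let $\tau^2=\varepsilon^2T^2+d_x\log(M/\varepsilon)$. With probability at least $1-\delta$, every gain $K$ satisfies
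$$U(K)\le\frac CM\Big(\sum_{i=1}^Me^{-T^2/J(K,\theta_i)^2}+\varepsilon\tau^2J_{\min}(K)+\log\frac M\delta\Big).\tag{4}$$
The right side also bounds $\mathbb P\big(J(K,\Theta)>4\tau^2J_{\min}(K)/c_0\big)$.

*Proof.* Set $s^2=c_0/\tau^2$, and let $\pi$ be the law of $\sigma G$. Fix an index $j$, condition on $\theta_j$, and use it as the reference. Let $g(Y)$ be the probability that $Y$ flags $\Theta$. Let $b(Y)$ be the number of indices $i\ne j$ for which $Y$ flags $\theta_i$. For fixed $Y$,
$$\mathbb E\,e^{-b(Y)}=\big(1-(1-e^{-1})g(Y)\big)^{M-1}\le e^{-(M-1)g(Y)/2}.$$
Apply Fubini's theorem, Markov's inequality and a union bound over $j$. With probability at least $1-\delta$, we have $\mathbb E_\pi e^{(M-1)g/2-b}\le M/\delta$ for every $j$. On this event, the Donsker–Varadhan inequality gives, for every $j$ and every law $\pi'$,
$$\frac{M-1}2\,\mathbb E_{\pi'}g\le\mathbb E_{\pi'}b+\mathrm{KL}(\pi'\|\pi)+\log\frac M\delta.\tag{5}$$

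Now take any $K$ with $J_{\min}(K)<\infty$, since otherwise there is nothing to prove. Choose $j$ attaining the minimum, and let $\pi'$ be the law of $X+\sigma G$. Then
$$\mathrm{KL}(\pi'\|\pi)=\sigma^{-2}\sum_k\|X_k\|_F^2=2\varepsilon\tau^2J_{\min}(K)/c_0.$$
Lemma 4 gives
$$5\,\mathbb E_{\pi'}g\ge\mathbb P\big(J(K,\Theta)>4J_{\min}(K)/s^2\big)\ge U(K).$$
By Lemma 5, sample $i$ is flagged with probability at most $C/M+Ce^{-T^2/J(K,\theta_i)^2}$. Substitute these three bounds into (5). ∎

## V. Sampling

Take $T=M^{1/3}/\varepsilon$ in Theorem 2 and use $e^{-x^2}\le1/x$. With probability at least $1-\delta$, every gain satisfies
$$U(K)\le C\varepsilon J_{SA}(K)\Big(\frac1{M^{1/3}}+\frac{d_x\log(M/\varepsilon)}M\Big)+\frac{C\log(M/\delta)}M.\tag{6}$$
The bound has no explicit dependence on $d_u$, $\|A\|$ or $\|B\|$. It applies to every policy gradient iterate, whether or not the iteration reaches a global minimizer. We now show that its leading term is the minimax rate.

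**Theorem 3** (Minimax Instability Probability). Let $q\in[1,\infty)$, $\varepsilon\in(0,1]$, $M\ge1$ and $\kappa=\varepsilon\bar J$.

1. If $\kappa\le1/40$, then $\mathcal R_q(M,\varepsilon,\bar J)=0$.
2. If $\kappa\ge45$, and either $M\ge\bar J^{q+1}$ or $\varepsilon\ge\bar J^{-1/3}$, then
$$c\min\Big\{1,\frac{\kappa^3}M\Big\}^{\frac q{q+2}}\le\mathcal R_q(M,\varepsilon,\bar J)\le C_q\min\Big\{1,\frac{\kappa^3}M\Big\}^{\frac q{q+2}}.$$

A minimizer of $\hat J_q$ attains both upper bounds.

*Proof.* Let $J_q(K^\star)\le\bar J$, and let $\hat K$ minimize $\hat J_q$. A minimizer exists almost surely because $\hat J_q(K^\star)<\infty$ and LQR costs are continuous and coercive [1, Lemma III.1].

For part 1, $K^\star$ has cost at most $\bar J$ somewhere on $\mathcal S$. By Lemma 6(b) in the appendix, its cost is at most $4\bar J$ throughout $\mathcal S$. Hence $J_{\min}(\hat K)\le4\bar J\le1/(10\varepsilon)$. The same lemma shows that $\hat K$ stabilizes all of $\mathcal S$.

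For part 2, the lower bound is Theorem 1. For the upper bound we may assume $M\ge\kappa^3$. Put $\lambda=(M/\kappa^3)^{1/(q+2)}\ge1$, and apply Theorem 2 with $T=\lambda\bar J$ and $\delta=1/M$. We have $\mathbb E\hat J_q(\hat K)^q\le\bar J^q$ and $\mathbb EJ_{\min}(\hat K)\le\bar J$. Also $e^{-x^2}\le C_qx^{-q}$, and both $d_x$ and $1/\varepsilon$ are at most $\bar J$. Therefore
$$\mathbb E\,U(\hat K)\le C_q\Big(\lambda^{-q}+\frac{\kappa^3\lambda^2}M+\frac{\kappa\bar J\log(M\bar J)}M\Big).$$
The first two terms are equal. It remains to show that $\bar J\log(M\bar J)\le C_q\kappa^2\lambda^2$.

If $M\ge\bar J^{q+1}$, then
$$\bar J\log(M\bar J)\le2M^{1/(q+1)}\log M\le C_qM^{2/(q+2)}\le C_q\kappa^2\lambda^2.$$
If $\varepsilon\ge\bar J^{-1/3}$, then $\kappa^2\ge\bar J^{4/3}$. Since $M\le\bar J^3\lambda^{q+2}$,
$$\bar J\log(M\bar J)\le\bar J\big(4\log\bar J+(q+2)\log\lambda\big)\le C_q\kappa^2\lambda^2.\qquad∎$$

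Within the range of part 2, a small instability probability $\beta$ under the DR objective requires order $(\varepsilon\bar J/\beta)^3$ sampled systems, and this many suffice.

## VI. Entropic Risk

The experiments of [1] also consider the empirical entropic risk
$$\hat J_{ER}^{\,t}(K)\triangleq\frac1t\log\Big(\frac1M\sum_{i=1}^Me^{tJ(K,\theta_i)}\Big),\qquad t>0.$$
If $\hat J_{ER}^{\,t}(K)\le\bar J$, then $J_{\min}(K)\le\bar J$ and every sampled cost is at most $\bar J+t^{-1}\log M$. Apply Theorem 2 with $T=(\bar J+t^{-1}\log M)\sqrt{\log M}$. With probability at least $1-1/M$, all such gains satisfy
$$U(K)\le\frac CM\Big(\varepsilon^3\bar J\big(\bar J+t^{-1}\log M\big)^2\log M+\varepsilon\bar Jd_x\log\frac M\varepsilon+\log M\Big).\tag{7}$$

This does not contradict Theorem 1, because a gain of small entropic risk need not exist. When one does exist, the choice of objective can change the rate.

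**Proposition 2** (Separation of the Objectives). For each $M\ge75$, there is a distribution with $d_x=1$ and $\varepsilon=1$ such that:

1. some gain has cost below $12$ on every system;
2. with probability at least $1/2$, every minimizer of $J_{SA}$ has $U\ge cM^{-2/3}$;
3. with probability at least $1-1/M$, every minimizer of $\hat J_{ER}^{\,1}$ has $U\le CM^{-1}\log^3M$.

*Proof.* Let $Q=1$ and $m=\lfloor(M/75)^{1/3}\rfloor$, and index the inputs by $0,\dots,m$. For $j=1,\dots,m$, give probability $1/(4M)$ to the rare system $A=5/4$, $B=(e_0+e_j)^\top/4$. Put the remaining mass on $A=3/4$, $B=0$. The diameter is below $1$. Write $K=-k$.

The choice $k=2e_0$ has pole $3/4$ and cost $80/7$ on every system. This proves claim 1, and claim 3 follows from (7).

The number $r$ of rare draws has mean $m/4$, so $r\le m/2$ with probability at least $1/2$. Work on this event. Consider $k_0=1-\frac1{2m}$ and $k_j=\frac3{4m}$ for $j\ge1$. This gain has $1+\|k\|^2\le2-\frac3{16m}$ and pole $1-\frac1{16m}$ on each rare system. Hence
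$$MJ_{SA}(-k)\le\frac{16}7\Big(2-\frac3{16m}\Big)(M-r)+32mr<\frac{32}7(M-r),$$
where the last step uses $\frac{3(M-r)}{7m}\ge\frac{3M}{14m}>16m^2\ge32mr$.

Every gain with $|k_0|\ge1$ has $MJ_{SA}\ge\frac{32}7(M-r)$. A minimizer therefore has $|k_0|<1$. It also has $k_j=0$ for each unsampled $j$, since that coordinate only adds input cost. Its pole on each such system is $5/4-k_0/4>1$. There are at least $m/2$ of these systems, so $U\ge m/(8M)$. ∎

## VII. Discussion

Several questions remain open.

- **Small samples:** When both $\varepsilon<\bar J^{-1/3}$ and $M<\bar J^{q+1}$, the $d_x$ term in (4) can dominate and our bounds need not match. We do not know whether this term is necessary. We also leave open the range $1/40<\kappa<45$.
- **Cost on stabilized systems:** Theorem 2 includes a tail bound for the deployed cost, but we have not shown that its cost threshold is optimal.
- **Other access models and policies:** The lower bound assumes independent samples and an LTI controller. It does not cover a designer who chooses which systems to simulate, or a controller that adapts after deployment.
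- **Computation:** Theorem 3 uses a global minimizer, which we do not show how to find. The guarantees (4), (6) and (7) can be evaluated at whatever gain an algorithm returns.

## VIII. Conclusion

In the worst case over dimensions, the number of systems needed for stable domain randomized LQR is governed by the product of heterogeneity and cost. When this product is small, one system suffices. When it exceeds a constant, and in the range of Theorem 3, the best possible instability probability has order $\min\{1,\varepsilon\bar JM^{-1/3}\}$, and the sample average minimizer attains it.

## References

[1] T. Fujinami, B. D. Lee, N. Matni, G. J. Pappas, "Policy gradient for LQR with domain randomization," arXiv:2503.24371, 2025.

[2] J. Tobin et al., "Domain randomization for transferring deep neural networks from simulation to the real world," IROS, 2017.

[3] A. Nguyen-Le, N. Matni, "On globally optimal stochastic policy gradient methods for domain randomized LQR synthesis," arXiv:2603.14197, 2026.

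[4] T. Fujinami, B. D. Lee, A. Tsiamis, N. Matni, G. J. Pappas, "Policy gradient over history-dependent policy classes for LQR with domain randomization," arXiv:2609.16300, 2026.

[5] L. F. Toso, K. Fallah, C. Stamouli, G. J. Pappas, J. Anderson, "Multitask LQG control: Performance and generalization bounds," arXiv:2604.16730, 2026.

[6] M. Vidyasagar, "Randomized algorithms for robust controller synthesis using statistical learning theory," *Automatica*, 2001.

[7] M. Chamanbaz, F. Dabbene, R. Tempo, V. Venkataramanan, Q.-G. Wang, "A statistical learning theory approach for uncertain linear and bilinear matrix inequalities," *Automatica*, 2014.

[8] G. Calafiore, M. Campi, "The scenario approach to robust control design," *IEEE Trans. Automat. Control*, 2006.

[9] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. J. Pappas, "Learning to control linear systems can be hard," COLT, 2022.

[10] X. Zeng, Z. Liu, Z. Du, N. Ozay, M. Sznaier, "On the hardness of learning to stabilize linear systems," CDC, 2023.

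[11] A. Majumdar, A. Farid, A. Sonar, "PAC-Bayes control: Learning policies that provably generalize to novel environments," *Int. J. Robotics Research*, 2021.

[12] Y. Luo, Y. Pu, J. H. Manton, J. Zhu, "A PAC-Bayes approach for controlling unknown linear discrete-time systems," arXiv:2605.10493, 2026.

[13] D. Herceg, "PAC-Bayesian certificates for quadratic closed-loop control," arXiv:2606.28281, 2026.

[14] J. Langford, J. Shawe-Taylor, "PAC-Bayes & margins," NeurIPS, 2002.

[15] J. Anderson, J. C. Doyle, S. H. Low, N. Matni, "System level synthesis," *Annual Reviews in Control*, 2019.

[16] M. Rudelson, R. Vershynin, "The least singular value of a random square matrix is $O(n^{-1/2})$," *C. R. Math.*, 2008.

[17] C. Bordenave, D. Chafaï, D. García-Zelada, "Convergence of the spectral radius of a random matrix through its characteristic polynomial," *Probab. Theory Related Fields*, 2022.

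[18] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant, "A general lower bound on the number of examples needed for learning," *Information and Computation*, 1989.

[19] M. Vidyasagar, N. Viswanadham, "Algebraic design techniques for reliable stabilization," *IEEE Trans. Automat. Control*, 1982.

[20] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

## Appendix

### A. Notation

Integrals over the unit circle or its arcs are with respect to the angle $\varphi$, where $z=e^{\mathrm i\varphi}$. A dot denotes $d/d\varphi$. For a random variable $f$, write $\|f\|_\ell=(\mathbb E|f|^\ell)^{1/\ell}$.

We use Gaussian hypercontractivity [20, Thm. 5.10]: a polynomial $f$ of degree at most $k$ in jointly Gaussian variables satisfies $\|f\|_\ell\le(\ell-1)^{k/2}\|f\|_2$ for $\ell\ge2$.

### B. Helper Lemmas

**Lemma 6** (Frequency Response Bounds). Let $J=J(K,\theta)<\infty$ and $\Phi(z)=H(I-zF_\theta)^{-1}$.

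(a) On the unit circle, $\int\|\Phi\|_F^2=2\pi J$ and $\int\|\dot\Phi\|_F\le2\pi J$.

(b) If $\varepsilon J\le1/10$ and $\|\theta'-\theta\|\le\varepsilon$, then $J(K,\theta')\le4J$.

*Proof.* The identity in (a) is Parseval's. For the inequality, write $\Phi'=\Phi\cdot F_\theta(I-zF_\theta)^{-1}$ and apply Cauchy–Schwarz, using $\sum_{k\ge1}\|F_\theta^k\|_F^2\le J$.

For (b), part (a) gives a point of the circle where $\|\Phi\|_F\le\sqrt J$. Any other point is joined to it by an arc carrying at most half of the total variation. By the maximum principle, $\|\Phi\|_F\le\sqrt J+\pi J\le5J$ on the closed disk. With $\Delta=(\theta'-\theta)\operatorname{diag}(Q^{-1/2},I)$,
$$I-zF_{\theta'}=(I-z\Delta\Phi)(I-zF_\theta),\qquad\|z\Delta\Phi\|\le1/2.$$
So $F_{\theta'}$ is stable, and its response $\Phi(I-z\Delta\Phi)^{-1}$ has Frobenius norm at most $2\|\Phi\|_F$ at every point. ∎

The next lemma uses orthogonality in the expansion of a random determinant, as in [17].

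**Lemma 7** (Gaussian Determinants). Let $L\in\mathbb C^{n\times d}$ be fixed. Let $Z\in\mathbb C^{d\times n}$ have independent centered circular Gaussian entries of variance at most one.

(a) We have $\mathbb E\det(I-LZ)=1$. If all variances equal one, then $\mathbb E|\det(I-LZ)-1|^2\ge\|L\|_F^2$.

(b) If $\ell\ge2$ and $\sqrt\ell\,\|L\|_F\le1/2$, then $\|\det(I-LZ)-1\|_\ell\le2\sqrt\ell\,\|L\|_F$.

*Proof.* By the Cauchy–Binet formula,
$$\det(I-LZ)=1+\sum_{k\ge1}(-1)^kf_k,\qquad f_k=\sum_{|\alpha|=|\beta|=k}\det L_{\alpha\beta}\det Z_{\beta\alpha}.$$
Each monomial is a product of distinct entries of $Z$. These monomials are centered and mutually orthogonal. Since $f_1=\operatorname{tr}(LZ)$, part (a) follows.

Orthogonality also gives
$$\mathbb E|f_k|^2\le k!\sum_{\alpha,\beta}|\det L_{\alpha\beta}|^2\le\|L\|_F^{2k},$$
because the sum is the $k$th elementary symmetric function of the squared singular values of $L$. By hypercontractivity, $\|f_k\|_\ell\le(\sqrt\ell\,\|L\|_F)^k$. Summing over $k$ proves (b). ∎

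### C. Proof of Lemma 5

Write $n=d_x$ and $J=J(K,\theta)$. We may assume $J<\infty$. With $\Phi$ as in Lemma 6, equation (2) gives
$$S\triangleq N^{-1}=I+D_\theta\Phi,$$
which is analytic near the closed disk.

*Step 1: reduction to the circle.* Let $G'$ be an $n\times n$ standard complex Gaussian matrix independent of $G$. Define
$$f(z)=\det\big(I-S(\Gamma+sG')\big)=\det S\cdot\det(\tilde N-sG'),\qquad\psi(z)=\mathbb E\big[\,|f(z)-1|^2\mid G\,\big].$$
By multilinearity, $f_0\triangleq\mathbb E[f\mid G]=\det(S\tilde N)$.

Suppose $\sigma_{\min}(\tilde N(z))\le s$. If $\tilde N(z)$ is singular, then $\psi(z)\ge|f_0-1|^2=1$. Otherwise $f=f_0\det(I-s\tilde N^{-1}G')$, and Lemma 7(a) gives
$$\psi(z)\ge|f_0-1|^2+|f_0|^2s^2\|\tilde N^{-1}\|_F^2\ge|f_0-1|^2+|f_0|^2\ge\tfrac12.$$
The function $\psi$ is continuous and subharmonic, being an average of squared moduli of analytic functions. A flag therefore implies $\psi\ge1/2$ somewhere on the unit circle.

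*Step 2: one arc.* Divide the circle into $\lceil2\pi/\varepsilon\rceil\le8/\varepsilon$ equal arcs. Their length lies in $[\varepsilon/2,\varepsilon]$. For an arc $\mathcal I$, put
$$V_{\mathcal I}=\int_{\mathcal I}\|\dot S\|_F,\qquad b_{\mathcal I}=\sup_{\mathcal I}\|S\|_F+V_{\mathcal I},\qquad a=\sqrt2\,s\,b_{\mathcal I}.$$
On the circle, $f=\det(I-LZ)$ with
$$L=S\,\big[\sigma\sqrt\nu\,D_\theta\ \ \ sI\big],\qquad Z=\begin{bmatrix}\Psi_G/\sqrt\nu\\G'\end{bmatrix}.$$
By (3), the bracketed factor in $L$ has norm at most $\sqrt2s$, and its derivative has norm at most $s/2$. Hence
$$\sup_{\mathcal I}\|L\|_F\le a,\qquad\int_{\mathcal I}\|\dot L\|_F\le a.$$
At each angle, the entries of $Z$ have variance one. Those of $\dot Z$ have variance at most
$$\frac{\sum_kk^2(1+\varepsilon)^{-2k}}{\sum_k(1+\varepsilon)^{-2k}}=\frac{2+2\varepsilon+\varepsilon^2}{\varepsilon^2(2+\varepsilon)^2}\le\frac1{\varepsilon^2}.$$

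Let $\ell\ge2$ satisfy $4a\sqrt\ell\le1/2$. At a fixed angle, $\dot f$ is the derivative at $t=0$ of the polynomial
$$P(t)=\det\big(I-(L+t\dot L)(Z+t\dot Z)\big)-1.$$
Set $t_0=(1/\varepsilon+\|\dot L\|_F/a)^{-1}$. For complex $t$ with $|t|=t_0$, we have $\|L+t\dot L\|_F\le2a$. The matrix $Z+t\dot Z$ has independent circular Gaussian entries of standard deviation at most $2$. After rescaling, Lemma 7(b) gives $\|P(t)\|_\ell\le8a\sqrt\ell$. Cauchy's integral formula and Minkowski's inequality yield
$$\|\dot f\|_\ell\le8a\sqrt\ell/t_0=8\sqrt\ell\,\big(a/\varepsilon+\|\dot L\|_F\big).$$
Integrate this over the arc, and apply Lemma 7(b) at one endpoint. The result is
$$\Big\|\sup_{\mathcal I}|f-1|\Big\|_\ell\le2a\sqrt\ell+16a\sqrt\ell=18a\sqrt\ell.$$
By Markov's and Jensen's inequalities,
$$\mathbb P\big(\sup_{\mathcal I}\psi\ge\tfrac12\big)\le2^{\ell/2}\,\mathbb E\sup_{\mathcal I}|f-1|^\ell\le\big(36\,s\,b_{\mathcal I}\sqrt\ell\big)^\ell.$$
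Choose $\ell=(36e\,s\,b_{\mathcal I})^{-2}$, which satisfies $4a\sqrt\ell\le1/2$. We obtain
$$\mathbb P\big(\sup_{\mathcal I}\psi\ge\tfrac12\big)\le e^2\exp\big(-(36e\,s\,b_{\mathcal I})^{-2}\big).\tag{8}$$
If this choice gives $\ell<2$, then (8) holds trivially.

*Step 3: summing over arcs.* Since $\sup_{\mathcal I}\|S\|_F\le\inf_{\mathcal I}\|S\|_F+V_{\mathcal I}$, we have
$$b_{\mathcal I}\le\sqrt n+y_{\mathcal I},\qquad y_{\mathcal I}\triangleq2\varepsilon\inf_{\mathcal I}\|\Phi\|_F+2V_{\mathcal I}.$$
Also $\|\dot S\|_F\le\varepsilon\|\Phi\|_F+2\varepsilon\|\dot\Phi\|_F$. Lemma 6(a) therefore gives
$$\sum_{\mathcal I}V_{\mathcal I}\le6\pi\varepsilon J,\qquad\sum_{\mathcal I}\inf_{\mathcal I}\|\Phi\|_F^2\le4\pi J/\varepsilon.$$
It follows that
$$y^2\triangleq\sum_{\mathcal I}y_{\mathcal I}^2\le32\pi\varepsilon J+8(6\pi\varepsilon J)^2\le C\max\{n,\varepsilon^2J^2\}.\tag{9}$$
Use $b_{\mathcal I}^2\le4\max\{n,y_{\mathcal I}^2\}$ in (8), and let $c_1=(72e)^{-2}$. Then
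$$\mathbb P(Y\text{ flags }\theta)\le\frac{8e^2}\varepsilon e^{-c_1/(s^2n)}+e^2\sum_{\mathcal I}e^{-c_1/(s^2y_{\mathcal I}^2)}.$$
The function $x\mapsto e^{-1/x}/x$ increases on $(0,1]$. So if $s^2y^2\le c_1$, the last sum is at most $e^{-c_1/(s^2y^2)}$. If $s^2y^2>c_1$, then $e^2e^{-c_1/(s^2y^2)}\ge1$. In either case,
$$\mathbb P(Y\text{ flags }\theta)\le\frac{8e^2}\varepsilon e^{-c_1/(s^2n)}+e^2e^{-c_1/(s^2y^2)}.$$
Substituting (9) completes the proof. ∎

### D. Proof of Proposition 1

Let $m=\lceil(2M)^{2/3}\rceil\le3M^{2/3}$, $p=m^{-1/2}$, $\eta=\varepsilon/4$ and $Q=I$. The state is $(x,\zeta,y)\in\mathbb R\times\mathbb R\times\mathbb R^m$. Omitting the noise, define
$$\begin{aligned}\theta^\circ&:& x^+&=(1-\eta)x,&\zeta^+&=u,&y^+&=0,\\ \theta_j^\pm&:& x^+&=x\pm\eta\zeta,&\zeta^+&=u,&y^+&=\eta x\,e_j.\end{aligned}$$
These are $m$ opposed pairs with a common input matrix. Each system is within $\sqrt3\eta<\varepsilon/2$ of $\theta^\circ$. Since $p/m\le1/(2M)$, Lemma 2 gives $\mathbb E\,U(\hat K)\ge p/4\ge M^{-1/3}/7$ for some $\xi$.

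It remains to bound the optimal cost. Let $\beta=1/(8\sqrt m)$ and use the feedback
$$u=(1-\eta)\zeta-\beta\,\xi^\top y.$$
In any stable closed loop, $\mathbb Eu^2\le\mathbb E\zeta^2$, because $\zeta^+$ is $u$ plus independent noise. On $\theta^\circ$, both $x$ and $\zeta$ are autoregressions with pole $1-\eta$ and innovation variance at most $2$. The cost there is at most $m+C/\varepsilon$.

On $\theta_j^{\xi_j}$, put $\bar\zeta=\xi_j\zeta$. Then
$$x_{t+1}=x_t+\eta\bar\zeta_t+w_t^x,\qquad\bar\zeta_{t+1}=(1-\eta)\bar\zeta_t-\beta\eta x_{t-1}+w'_t,$$
where $w'$ is white, independent of $w^x$, and of variance $1+1/64$. The nonzero closed-loop eigenvalues are the roots of
$$\chi(\lambda)=\lambda(\lambda-1)(\lambda-1+\eta)+\beta\eta^2.$$
This cubic is positive at $0$, $1-\eta$ and $1-\beta\eta$, and negative at $-1/2$ and $1-\eta/2$. Its roots therefore satisfy
$$-\tfrac12<\lambda_3<0,\qquad1-\eta<\lambda_2<1-\tfrac\eta2<\lambda_1<1-\beta\eta,$$
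so the loop is stable. The transfer matrix from $(w^x,w')$ to $(x,\bar\zeta)$ is
$$\frac\lambda{\chi(\lambda)}\begin{bmatrix}\lambda-1+\eta&\eta\\-\beta\eta/\lambda&\lambda-1\end{bmatrix}.$$
On $|\lambda|=1$, we have $|\lambda-\lambda_2|\ge\eta/2$, so each entry in the brackets has modulus at most $3|\lambda-\lambda_2|$. Also $|\lambda-\lambda_3|\ge1/2$. Each transfer function is thus bounded by $6/|\lambda-\lambda_1|$, and $x$ and $\zeta$ have variance at most $C/(\beta\eta)$.

Since $\mathbb E\|y\|^2=m+\eta^2\mathbb Ex^2$, the cost on $\theta_j^{\xi_j}$ is at most $m+C\sqrt m/\varepsilon$. Averaging over $\mu_\xi$ and using $m\le3/\varepsilon$ gives
$$J_{DR}\le m+\frac C\varepsilon+p\,\frac{C\sqrt m}\varepsilon\le\frac{C'}\varepsilon$$
for a universal constant $C'$. ∎
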